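\documentclass[3p,authoryear,preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}\allowdisplaybreaks
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ev}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\IT}{\mathrm{it}}
\newcommand{\PT}{\mathrm{pt}}
\newcommand{\Vh}{V_{\mathrm{h}}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newproof{proof}{Proof}

\journal{}

\begin{document}

\begin{frontmatter}

\title{How Much Independence Does\\ Influence Maximization from Samples Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Influence maximization from samples asks for $k$ influential nodes of an unknown $n$-node network, given only recorded cascades. Zhang, Chen, Sun and Zhang obtained constant approximations when the seeds of a cascade are mutually independent, and asked whether independence can be relaxed. We prove lower bounds and matching algorithms for $r$-wise independent seeds.
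Under the independent cascade model, suppose that a cascade has at most $ck$ seeds on average, for a constant $c\ge1$, and that the seeding probabilities are polynomially bounded away from $0$ and $1$. For $r=2$, no number of samples gives a constant approximation. For $r=3$, the supremum of the expected ratios achievable in polynomial time is exactly $1-e^{-1/(1+c)}$, unless $\mathrm{NP}=\mathrm{RP}$. Under the same hypothesis, for every odd $r\ge3$ the supremum tends to $1-e^{-\tau/(\tau+c)}$ as the largest seeding probability tends to zero, where $\tau$ is the sifting limit of degree $r-2$ in Selberg's model sieve problem. Without a cap on the seeding probabilities, we determine it for every $r\ge3$ up to a factor $1+O(1/r)$. Each of these results has an unconditional counterpart for algorithms with unbounded running time. Under the linear threshold model, with no bound on the number of seeds, three-wise independence suffices to approach the offline ratio, whereas pairwise independence allows only the ratio $O(1/n)$.
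\end{abstract}

\begin{keyword}
influence maximization \sep optimization from samples \sep network inference \sep limited independence \sep Selberg sieve
\end{keyword}

\end{frontmatter}

\section{Introduction}

In influence maximization, one chooses $k$ \emph{seeds} in a network so that a diffusion started from them reaches as many nodes as possible in expectation. When the network is known, the greedy algorithm achieves the ratio $1-1/e-\eps$ under both the \emph{independent cascade} (IC) model and the \emph{linear threshold} (LT) model \citep{KKT03}.

\citet{ZCSZ21} studied \emph{influence maximization from samples} (IMS), where the network is hidden and the algorithm sees cascades started from random seed sets. They obtained constant ratios on arbitrary networks. Under the IC model, their ratio is about $\frac12\min\{\frac1{2c},1\}(1-1/e)$ when the expected size of a seed set is at most $ck$. All of their results assume that the nodes enter the seed set with mutual independence. This is a condition on exponentially many events, and a passive observer has no control over it. They left its relaxation open. We consider the standard hierarchy of weaker conditions.

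\begin{quotation}
\noindent\textbf{IMS under limited independence.}
Suppose only that every $r$ nodes enter the seed set independently. What is the best approximation ratio that can be guaranteed on all networks from polynomially many cascades?
\end{quotation}

We answer this question under the IC model for constant $c\ge1$ and seeding probabilities that are polynomially bounded away from $0$ and $1$. The answer is expressed through the functions
\[
\rho_{\IT}(\lambda)=1-\frac{W(\lambda)}{\lambda},\qquad \rho_{\PT}(\lambda)=1-e^{-\lambda/(1+\lambda)},
\]
where $W(\lambda)e^{W(\lambda)}=\lambda$. The table gives the supremum of the achievable expected ratios (Theorem~\ref{thm:main}). It holds with $\rho=\rho_{\IT}$ for algorithms with unbounded running time. It holds with $\rho=\rho_{\PT}$ for polynomial-time algorithms, unless $\mathrm{NP}=\mathrm{RP}$.

\begin{center}
\begin{tabular}{lll}
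\hline
Independence & Cap on seeding probabilities & Optimal ratio\\
\hline
$r=2$ & any & $0$\\
$r=3$ & any & $\rho(1/c)$\\
$r=5$ & any & $\rho(2/c)$\\
odd $r\ge3$ & tends to $0$ & tends to $\rho(\tau_{r-2}/c)$\\
any $r\ge3$ & none & $(1+O(1/r))\,\rho\big(\lfloor\frac{r-1}{2}\rfloor/c\big)$\\
\hline
\end{tabular}
\end{center}

Here $\tau_R$ is the sifting limit of degree $R$ in Selberg's model sieve problem, which we define in Section~\ref{sec:prelim}. The fourth row covers the typical situation in which each individual node is rarely a seed.

Thus a constant approximation first becomes possible at $r=3$. For $c=1$, three-wise independence gives a polynomial-time ratio of about $0.393$, which exceeds the ratio $0.158$ that \citet{ZCSZ21} prove under mutual independence. On the other hand, no fixed $r$ recovers the offline ratio. For fixed $r$, the factor $1/c$ in their guarantee is also unavoidable.

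The table reflects a threshold in the \emph{load} of a node, which is the expected number of seeds that activate it directly. Above the threshold, the seed distribution can conceal an edge entirely: whenever its tail is a seed, some other seed activates its head. Our lower bound conceals many edges in this way at once, behind neighborhoods that are expensive to cover. Below the threshold, a lower-bound sieve shows that a convex program recovers all incoming edge probabilities. Our algorithm spends part of its budget on the learned portion of the network, and the rest on random seeds, which reach each node of high load with good probability.

We obtain two further results. For \emph{network inference} under the IC model, with odd $r\ge3$ and no cap on the seeding probabilities, the critical load is exactly $(r-1)/2$. Under the LT model, where \citet{ZCSZ21} need no bound on the number of seeds, their estimator remains valid for $r=3$, while for $r=2$ no algorithm has ratio above $4/n$.

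\subsection{Related Work}

\citet{BRS17} introduced optimization from samples and showed that function values alone do not give a constant approximation for maximum coverage. \citet{CSZZ20} let the samples reveal the covered elements. For negatively correlated samples of size at most $k$, they proved that $1/2$ is the optimal ratio when running time is ignored. Their condition constrains arbitrarily large groups of nodes, and their networks are bipartite and deterministic. That paper and \citet{ZCSZ21} are the closest to ours, and we take from them the idea of serving the unlearnable nodes by a random seed set. \citet{Liu25} later treated offline influence maximization with pessimistic confidence bounds. \citet{SCK19} and \citet{SHEN26} study a different kind of sample, from which the reach of every seed set can be computed. We know of no earlier algorithm or lower bound for IMS with $r$-wise independent seeds.

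Convex programs for network inference were analyzed by \citet{NS12}, \citet{NPS15} and \citet{PH15}. We use the logarithmic change of variables from the first of these papers. The last one assumes an eigenvalue condition that involves the unknown network. Our Lemma~\ref{lem:regular} derives a condition of this type from limited independence.

The sifting limits come from a model problem of \citet{Selberg91}, studied further by \citet{Brady17}. Lemma~\ref{lem:sieve} is a form of Selberg's lower-bound sieve, and we include a proof for the constants that we need. For equal marginals, the threshold in that lemma appears in \citet[Theorem~27]{BGP12}, who also develop the duality between limited independence and polynomials. Gluing local distributions along a sparse hypergraph, as in Lemma~\ref{lem:seeds}, is familiar from integrality gap constructions \citep{BGMT12}. Limited independence has also been studied in stochastic selection \citep{DKP23,GHKL24}.

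\subsection{Organization}

Section~\ref{sec:prelim} fixes the model and collects tools. Section~\ref{sec:lower} proves the lower bounds under the IC model. Section~\ref{sec:alg} gives the algorithms and derives the optimal ratios. Section~\ref{sec:lt} treats the LT model, and Section~\ref{sec:conclusion} lists the cases that remain open. The appendix proves two facts about sieves.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Networks and diffusion}
Let $V$ be a set of $n\ge2$ nodes. Under the IC model, each ordered pair $(u,v)$ of distinct nodes is a \emph{live edge} independently with probability $p_{uv}$. The cascade started from $S_0$ is $(S_0,S_1,\dots,S_{n-1})$, where $S_j$ is the set of nodes reachable from $S_0$ along at most $j$ live edges. Under the LT model, there are weights $w_{uv}\ge0$ with $\sum_{u\neq v}w_{uv}\le1$. Each node draws an independent uniform threshold in $[0,1]$ and becomes active once the weight from its active in-neighbors reaches that threshold. In both models, $\sigma(S)$ is the expected final number of active nodes when $S_0=S$, and $S^*$ maximizes $\sigma$ over sets of size at most $k$.

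\paragraph{The sampling setting}
The algorithm receives $t$ independent cascades $(S_{i,0},S_{i,1},\dots)$, whose seed sets are drawn from an unknown distribution $\D$. We write $X$ for a seed set and also for its indicator vector. Let $q_u=\Pr[u\in X]$ and $q(N)=\sum_{u\in N}q_u$. We call $\D$ \emph{$r$-wise independent} if any $r$ or fewer of the variables $X_u$ are independent. Polynomials of degree at most $r$ then have the same expectation as under the product distribution with the same marginals.

\begin{assumption}[Limited independence]
\label{ass:main}
For constants $r\ge2$, $c\ge1$, $b\in(0,1]$ and a parameter $\gamma\in(0,1/2]$,
\begin{enumerate}
\item $\D$ is $r$-wise independent;
\item $\gamma\le q_u\le\min\{b,1-\gamma\}$ for all $u\in V$;
\item $q(V)\le ck$.
\end{enumerate}
\end{assumption}

For $b=1$, the last two conditions are those of \citet{ZCSZ21}. An algorithm has \emph{ratio} $\kappa$ if on every instance it outputs a set $S$ of at most $k$ nodes with $\E[\sigma(S)]\ge\kappa\,\sigma(S^*)$. The expectation is over the samples and the coins of the algorithm. Let $\kappa_{\IT}(r,c,b)$ be the supremum of the ratios achievable under the IC model and Assumption~\ref{ass:main}, given $k$, $\gamma$ and $\mathrm{poly}(n,1/\gamma)$ cascades. Define $\kappa_{\PT}(r,c,b)$ in the same way for algorithms that also run in time $\mathrm{poly}(n,1/\gamma)$.

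\paragraph{Notations}
We write $z_+=\max\{z,0\}$. For $p\in[0,1]^V$, let
\[
f_p(X)=\prod_{u\in X}(1-p_u),\qquad \mu(p)=\sum_{u\in V}q_up_u .
\]
We set $p_{vv}=1$. With $p=(p_{uv})_{u\in V}$ we then have $\Pr[v\notin S_1\mid S_0=X]=f_p(X)$, and we call $\mu_v=\mu(p)$ the \emph{load} of $v$.

Let $\psi_{\IT}(z)=z$ and $\psi_{\PT}(z)=1-e^{-z}$. A statement without subscripts applies to both versions. The functions from the introduction satisfy
\begin{equation}
\label{eq:rho}
\rho(\lambda)=\max_{x\in[0,1]}\min\{1-e^{-\lambda x},\ \psi(1-x)\},
\end{equation}
since the maximum is attained where the two terms are equal. In particular, $\rho$ is continuous and increasing, and $\rho(a\lambda)\le a\rho(\lambda)$ for $a\ge1$. By continuity, we may take all constants to be rational when running time matters.

\paragraph{Sifting limits}
Call a real polynomial $\Lambda$ \emph{admissible} if $\Lambda(0)=1$ and $\Lambda(j)\le0$ for all integers $j\ge1$. Let $\E_\mu\Lambda=e^{-\mu}\sum_{j\ge0}\Lambda(j)\mu^j/j!$ be its Poisson mean. For $R\ge1$, the \emph{sifting limit} is
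\[
\tau_R=\sup\{\mu\ge0:\ \E_\mu\Lambda>0\text{ for some admissible $\Lambda$ of degree at most }R\}.
\]
For admissible $\Lambda$, the function $e^\mu\E_\mu\Lambda$ is strictly decreasing. Hence
\begin{equation}
\label{eq:mono}
\E_\mu\Lambda\ge0\ \text{ and }\ 0\le\mu'<\mu\quad\Longrightarrow\quad \E_{\mu'}\Lambda>\E_\mu\Lambda .
\end{equation}
An \emph{$(R,d,q)$-blocker} is an $R$-wise independent distribution on the subsets of a $d$-element set that has all marginals equal to $q\in(0,1)$ and never produces the empty set. The next two lemmas are proved in the appendix.

\begin{lemma}
\label{lem:sieve}
Let $m\ge1$ be an integer, and let $(X_u)_{u\in N}$ be independent bits with means $q_u\in(0,1)$. There is a polynomial $Q$ of degree at most $2m-1$ such that $Q(X)\le\one[X=0]$ on $\{0,1\}^N$ and
\[
\E[Q(X)]\ge\big(1-q(N)/m\big)_+\prod_{u\in N}(1-q_u).
\]
\end{lemma}

\begin{lemma}
\label{lem:blocker}
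\begin{enumerate}
\item An $(R,R+1,1/2)$-blocker exists for every $R\ge1$.
\item If $R$ is odd and $\mu>\tau_R$, an $(R+1,d,\mu/d)$-blocker exists for all large $d$.
\item $m\le\tau_{2m-1}\le2m\ln2$ for all $m\ge1$. Moreover, $\tau_1=1$ and $\tau_3=2$.
\end{enumerate}
\end{lemma}

\paragraph{Known results}
Besides Hoeffding's inequality, we use the following.

\begin{lemma}[\citealt{Feige98}]
\label{lem:feige}
For every $\eps>0$, given a set system and an integer $k$, it is NP-hard to distinguish the case that $k$ sets cover all elements from the case that no $k$ sets cover more than a $1-1/e+\eps$ fraction of them.
\end{lemma}

\begin{lemma}[\citealt{NWF78}]
\label{lem:greedy}
Let $g$ be monotone and submodular with $g(\emptyset)=0$, and let $0\le j\le k$. Then $j$ greedy steps give value at least $(1-(1-1/k)^j)\max_{|S|\le k}g(S)$.
\end{lemma}

\begin{lemma}[Dependent rounding, \citealt{GKPS06}]
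\label{lem:round}
Given $y\in[0,1]^V$, one can sample in polynomial time a set $T$ such that $\Pr[u\in T]=y_u$ for all $u$, $|T|\in\{\lfloor\sum_uy_u\rfloor,\lceil\sum_uy_u\rceil\}$, and $\Pr[T\cap N=\emptyset]\le\prod_{u\in N}(1-y_u)$ for all $N\subseteq V$.
\end{lemma}

\section{Lower Bounds under the IC Model}
\label{sec:lower}

Each lower bound uses one seed distribution and a family of networks indexed by a \emph{secret}. All networks in the family generate the same distribution of cascades. If the secret is uniformly random, the output of an algorithm is therefore independent of it. This holds however many cascades the algorithm sees, and even if it knows $\D$.

\subsection{Pairwise Independent Seeds}

We start with a gadget that will also be used under the LT model. Let $B\ge2$, and let $\ev$ be an event of probability $1/B$. A \emph{block} is a set of $B$ nodes seeded as follows. If $\ev$ occurs, the whole block is seeded with probability $1/B$, and otherwise none of it is. If $\ev$ does not occur, exactly one uniformly random node of the block is seeded. Each block makes these choices with fresh randomness.

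\begin{lemma}
\label{lem:block}
Each node of a block is a seed with probability $1/B$, independently of any one other node.
\end{lemma}

\begin{proof}
The node is a seed with probability $1/B$ whether or not $\ev$ occurs. It depends on the nodes outside its block only through $\ev$, so it is independent of them. Two nodes of the same block are both seeds with probability $\Pr[\ev]/B=1/B^2$.
\end{proof}

\begin{theorem}
\label{thm:pairwise}
For every $k\ge3$, there are a pairwise independent distribution on $n\le k^5$ nodes, with $q(V)\le k$ and $1/n\le q_u\le1/(k^2-1)$, and a family of IC networks on which every algorithm has ratio at most $7/k\le7n^{-1/5}$.
\end{theorem}

\begin{proof}
Let $a=1/(k^2-1)$ and $B=1/a^2$. Take $k-2$ blocks and $k^2$ further nodes, called targets. If $\ev$ occurs, all targets are seeds. Otherwise, one uniformly random target is a seed. A target is thus a seed with probability $a^2+(1-a^2)/k^2=a$, and two targets are both seeds with probability $a^2$. Together with Lemma~\ref{lem:block}, this shows pairwise independence. Also, $q(V)=k-2+k^2a\le k$.

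The secret is one of the blocks. Each of its nodes has an edge of probability $1/k$ to each target, and there are no other edges. If $\ev$ occurs, nothing spreads. Otherwise, every block contains exactly one seed, so each remaining target becomes active independently with probability $1/k$. Hence the cascades do not depend on the secret.

Seeding $k$ nodes of the secret block gives spread at least $(1-1/e)k^2$. The output of an algorithm contains at most $k/(k-2)\le3$ nodes of that block in expectation, and each of them activates $k$ targets in expectation. Its expected spread is therefore at most $k+3k$, and $4/(1-1/e)<7$.
\end{proof}

\subsection{Seeds with Higher Independence}

We now turn any blocker into a lower bound. Throughout this subsection, fix $r\ge3$, $c\ge1$ and an $(r-1,d,q)$-blocker with $q$ rational, and let $\lambda=dq/c$. Blockers are the solutions of a rational system of linear inequalities, so we may assume that this one has rational probabilities. Fix a small $\eps>0$ with $1/\eps$ an integer. The budget $k$ tends to infinity, and hidden constants may depend on the fixed quantities.

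Take a \emph{pool} $P$ of $\lfloor(ck-1)/q\rfloor$ nodes, and let $J=\lceil\eps k\rceil$ and $C=\lceil c/(q\eps^3)\rceil$. We first choose subsets of the pool, called \emph{masks}, that overlap like a tree locally and are hard to hit globally.

\begin{lemma}
\label{lem:masks}
In randomized polynomial time, with probability $1-o(1)$, one can construct a family $\F$ of at least $JC/2$ subsets of $P$ of size $d$, partitioned into groups $\F_1,\dots,\F_J$ of size at most $C$, such that:
\begin{enumerate}
\item any $rC$ or fewer masks can be ordered so that each meets the union of the earlier ones in at most one node;
\item every set of $xk\le k$ pool nodes meets at most a $(1+1/d)(1-e^{-\lambda x})+2\eps$ fraction of the masks.
\end{enumerate}
\end{lemma}

\begin{proof}
Fill each group with $C$ independent uniform $d$-subsets of $P$. One such subset meets a fixed set of $xk$ nodes with probability $1-(1-y/d)^d+o(1)$, uniformly in $x\in[0,1]$, where $y=\lambda x\le d$. We have $e^y(1-y/d)^d\ge(1-y^2/d^2)^d\ge1-y^2/d$ and $y^2\le e^y-1$. Therefore
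\[
1-(1-y/d)^d\le1-e^{-y}+y^2e^{-y}/d\le(1+1/d)(1-e^{-y}).
\]
By Hoeffding's inequality, the fraction of masks met exceeds its mean by more than $\eps$ with probability at most $e^{-2\eps^2JC}\le e^{-2|P|}$. With probability $1-o(1)$, this happens for none of the subsets of $P$.

Consider the bipartite incidence graph between pool nodes and masks. The expected number of its cycles with at most $rC$ masks is at most
\[
\sum_{\ell=2}^{rC}(JC)^\ell\,|P|^\ell\,(d/|P|)^{2\ell}=O(1).
\]
Delete every mask on such a cycle. With probability $1-o(1)$ this deletes at most $\sqrt k$ masks, so all fractions change by $o(1)$ and the second property follows. Any $rC$ or fewer remaining masks span a forest. Root each of its trees and order the masks by depth. A mask can then share only its parent node with the earlier masks.
\end{proof}

For each $j\le J$, add a set $H_j$ of $1/\eps^2$ new nodes, called \emph{hubs}, and let $H=\bigcup_jH_j$. The next lemma lets a single seeded hub force a seed into every mask of its group, although the pool on its own is mutually independent. Let $\xi=\min\{q,1-q\}^{drC}$.

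\begin{lemma}
\label{lem:seeds}
If $0<\gamma\le\xi/|H|$, there is an $r$-wise independent distribution on the subsets of $P\cup H$, with marginals $q$ on $P$ and $\gamma$ on $H$, such that whenever $H_j$ contains a seed, so does every mask in $\F_j$. For rational $\gamma$, it can be sampled in expected polynomial time.
\end{lemma}

\begin{proof}
We first draw the set $A$ of seeded hubs, which will have size at most $r$. For $|A|\le r$, let
\[
\omega(A)=\gamma^{|A|}\sum_{i=0}^{r-|A|}(-1)^i\binom{|H|-|A|}{i}\gamma^i .
\]
The terms are nonincreasing in absolute value because $|H|\gamma\le1$, so $\omega(A)\ge0$. M\"obius inversion gives $\sum_{A\supseteq A'}\omega(A)=\gamma^{|A'|}$ whenever $|A'|\le r$. Thus $\omega$ is an $r$-wise independent distribution with marginals $\gamma$. It satisfies $1-\omega(\emptyset)\le|H|\gamma\le\xi$.

Let $\pi$ be the product distribution on $P$ with marginals $q$. For $A\ne\emptyset$, we define a distribution $\pi_A$ on the pool. List the masks of all groups $\F_j$ with $A\cap H_j\ne\emptyset$ in the order given by Lemma~\ref{lem:masks}. Start from a sample of $\pi$. Resample each listed mask in turn from the blocker, conditioned on the current state of the node that it shares with the earlier masks, if there is one. No step changes an earlier mask, so at the end every listed mask contains a seed.

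Each step preserves the marginals and $(r-1)$-wise independence. To see this, let $F'$ be the set of nodes redrawn in the step, and let $I$ be a set of at most $r-1$ pool nodes. If $I\subseteq F'$, the claim holds because the mask now follows the blocker. Otherwise $|I\cap F'|\le r-2$, so under the blocker the nodes of $I\cap F'$ and the shared node are mutually independent. The new state of $I\cap F'$ therefore has the product law and is independent of all nodes outside $F'$. The state of $I\setminus F'$ has the product law by induction.

The procedure involves at most $drC$ nodes, and the remaining nodes keep their independent states. Hence $\pi_A\le\pi/\xi$ pointwise. It follows that
\[
\pi_\emptyset=\frac{1}{\omega(\emptyset)}\Big(\pi-\sum_{A\ne\emptyset}\omega(A)\pi_A\Big)
\]
is a probability distribution. By linearity, it too is $(r-1)$-wise independent with marginals $q$.

Now draw $A$ from $\omega$ and the pool from $\pi_A$. Consider at most $r$ nodes. If all of them lie in the pool, they are independent, since the pool has law $\pi$. Otherwise, at most $r-1$ of them lie in the pool. These have the product law conditionally on every value of $A$, and the hubs among the chosen nodes are independent under $\omega$. This proves $r$-wise independence.

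To sample from $\pi_\emptyset$, draw $X\sim\pi$ and accept it with probability $1-\sum_{A\ne\emptyset}\omega(A)\pi_A(X)/\pi(X)$. The sum has $O(|H|^r)$ terms, each depending on $O(1)$ coordinates. The overall acceptance probability is $\omega(\emptyset)\ge1/2$.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $r\ge3$ and $c\ge1$, and suppose that an $(r-1,d,q)$-blocker exists with $q$ rational. For every $b\ge q$,
\[
\kappa(r,c,b)\le(1+1/d)\,\rho(dq/c).
\]
The polynomial-time version assumes $\mathrm{NP}\ne\mathrm{RP}$. The other version holds even with unlimited samples and known $\D$. Both hold on bipartite networks with edge probabilities in $\{0,1\}$ and $\gamma=\Omega(1/n)$.
\end{theorem}

\begin{proof}
\emph{The network.}
Let $x_0$ attain the maximum in Eq.~\eqref{eq:rho}. The concave functions $1-e^{-\lambda x}$ and $\psi(1-x)$ both equal $\rho(\lambda)$ at $x_0$, and their slopes there have opposite signs. Some convex combination of them is therefore maximized at $x_0$. Rounding its coefficient gives a multiple $\alpha\in[0,1]$ of $\eps$ such that
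\begin{equation}
\label{eq:alpha}
\alpha(1-e^{-\lambda x})+(1-\alpha)\psi(1-x)\le\rho(\lambda)+\eps\qquad\text{for all }x\in[0,1].
\end{equation}

Let $\mathcal C$ be a family of subsets of a set $U$, some $k$ of which cover $U$. Put $L=k|\F||U|/\eps$. The network consists of the pool, the hubs, one node for each member of $\mathcal C$, and $L$ sinks. The secret consists of one hub $h_j\in H_j$ for every $j$. All edges have probability $1$.
\begin{itemize}
\item Each mask $F\in\F_j$ owns $\alpha L/|\F|$ sinks, whose in-neighbors are $F\cup\{h_j\}$.
\item Each element of $U$ owns $(1-\alpha)L/|U|$ sinks, whose in-neighbors are the members of $\mathcal C$ containing it.
\end{itemize}
Let $\gamma=\xi/n$. Seed $P\cup H$ as in Lemma~\ref{lem:seeds}, and seed every other node independently with probability $\gamma$. Then $q(V)\le ck-1+\xi\le ck$, so Assumption~\ref{ass:main} holds. A sink of a mask $F$ becomes active exactly when it is a seed or $F$ contains a seed. Hence the cascades do not depend on the secret.

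\emph{The value of an algorithm.}
The secret hubs and the best $k-J$ of the $k$ covering sets show that $\sigma(S^*)\ge(1-J/k)L\ge(1-2\eps)L$.

Let $S$ be the output of an algorithm with ratio $\kappa$. Write $|S\cap P|=xk$ and $|S\cap\mathcal C|=zk$, so that $x+z\le1$. Let $\cov(S)$ be the fraction of $U$ covered by $S\cap\mathcal C$. Each hub in $S$ is secret with probability $\eps^2$. The expected fraction of masks whose secret hub lies in $S$ is thus at most $k\eps^2C/|\F|\le2\eps$. The seeds themselves contribute at most $k\le\eps L$ to the spread. Consequently,
\begin{align*}
\E[\sigma(S)]/L
&\le\E\big[\alpha(1+1/d)(1-e^{-\lambda x})+(1-\alpha)\cov(S)\big]+5\eps\\
&\le(1+1/d)\rho(\lambda)+7\eps+\E\big[(\cov(S)-\psi(z))_+\big].
\end{align*}
The first inequality uses Lemma~\ref{lem:masks}. The second uses Eq.~\eqref{eq:alpha} and $\psi(z)\le\psi(1-x)$. Comparing with $\sigma(S^*)$, we obtain
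\begin{equation}
\label{eq:value}
\kappa\le(1+1/d)\rho(\lambda)+9\eps+\E\big[(\cov(S)-\psi(z))_+\big].
\end{equation}

\emph{Unbounded time.}
Let $\mathcal C$ consist of $k$ disjoint singletons. Then $\cov(S)=z=\psi_{\IT}(z)$, so the last term in Eq.~\eqref{eq:value} vanishes. Since $\eps$ is arbitrary, the bound follows.

\emph{Polynomial time.}
Suppose that a polynomial-time algorithm has $\kappa\ge(1+1/d)\rho_{\PT}(\lambda)+11\eps$. Take an instance $(\mathcal C,U,k)$ from Lemma~\ref{lem:feige}, with gap parameter $\eps/3$. We may assume that $k$ is large, since bounded $k$ is handled by exhaustive search. Build the network, simulate the cascades, and run the algorithm. Then extend $S\cap\mathcal C$ greedily by $(1-z)k$ sets.

If $k$ sets cover $U$, Eq.~\eqref{eq:value} shows that $\cov(S)\ge1-e^{-z}+\eps$ with probability at least $\eps-o(1)$. Each greedy step covers at least a $1/k$ fraction of the uncovered elements. The final uncovered fraction is then at most
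\[
(e^{-z}-\eps)\,e^{-(1-z)}\le1/e-\eps/e<1/e-\eps/3 .
\]
In the other case of Lemma~\ref{lem:feige}, no such cover exists. Repeating the experiment and checking the cover gives $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\paragraph{Discussion}
\citet{ZCSZ21} have a second guarantee under the IC model. It drops the bound on $q(V)$ and preserves the offline ratio, provided that every node stays inactive after one step with non-negligible probability. With the blocker of Lemma~\ref{lem:blocker}(1), this probability is at least $2^{-r-1}$ in our networks, whatever the value of $c$. Letting $c$ grow shows that, for any fixed $r$, this hypothesis does not even give a constant ratio under $r$-wise independence.

\section{Algorithms under the IC Model}
\label{sec:alg}

Section~\ref{sec:inference} learns the incoming edges of all nodes whose load is below the threshold. Section~\ref{sec:ims} uses this to solve IMS on arbitrary networks. Section~\ref{sec:optimal} combines the algorithm with the lower bounds.

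\subsection{Network Inference}
\label{sec:inference}

The closed-form estimator of \citet{ZCSZ21} needs each node to be independent of the joint state of all others, so it does not apply here. Instead, we show that no linear function of the seeds is degenerate on the cascades in which a given node stays inactive.

For $M>0$ and $s\in(0,1]$, call $\D$ \emph{$(M,s)$-regular} if, for all $p\in[0,1]^V$ with $\mu(p)\le M$ and all $a\in\mathbb R^V$,
\begin{equation}
\label{eq:regular}
\E\big[f_p(X)\langle a,X\rangle^2\big]\ge s\sum_{u\in V}(1-p_u)\,q_u(1-q_u)\,a_u^2 .
\end{equation}
The square uses two degrees of independence, which leaves $r-2$ for a sieve. Throughout this section, we assume that $\gamma\le q_u\le1-\gamma$ for all $u$.

\begin{lemma}
\label{lem:regular}
Let $\D$ be $r$-wise independent with $r\ge3$, and let $m=\lfloor(r-1)/2\rfloor$.
\begin{enumerate}
\item If $M<m$, then $\D$ is $(M,s)$-regular with $s=(1-M/m)\gamma^{2M}$.
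\item If $M<\tau_{r-2}$, there are $b_0,s>0$, depending only on $r$ and $M$, such that $\D$ is $(M,s)$-regular whenever $\max_uq_u\le b_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N$ contain each node $u$ independently with probability $p_u$, so that $f_p(X)=\Pr_N[X\cap N=\emptyset]$. Suppose that for each $N$ we have a polynomial $Q_N\le\one[X\cap N=\emptyset]$ of degree at most $r-2$ in $(X_u)_{u\in N}$, with mean $\beta(N)\ge0$. For fixed $N$,
\begin{align*}
\E\big[\one[X\cap N=\emptyset]\langle a,X\rangle^2\big]
&\ge\E\Big[Q_N\cdot\Big(\sum_{u\notin N}a_uX_u\Big)^2\Big]
=\beta(N)\,\E\Big[\Big(\sum_{u\notin N}a_uX_u\Big)^2\Big]\\
&\ge\beta(N)\sum_{u\notin N}q_u(1-q_u)a_u^2 .
\end{align*}
The equality holds because the product has degree at most $r$ and its factors use disjoint variables. The last step bounds a second moment by a variance. Averaging over $N$, we see that Eq.~\eqref{eq:regular} follows if $\E[\beta(N)\mid u\notin N]\ge s$ whenever $p_u<1$. This conditioning amounts to setting $p_u=0$. It therefore suffices to prove $\E[\beta(N)]\ge s$ for every $p$ with $\mu(p)\le M$. Note that $\E[q(N)]=\mu(p)$.

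For the first part, take $Q_N$ from Lemma~\ref{lem:sieve}. Concavity of $\ln(1-z)$ gives $1-q_u\ge\gamma^{q_u/(1-\gamma)}\ge\gamma^{2q_u}$. Hence $\beta(N)\ge(1-q(N)/m)_+\gamma^{2q(N)}$. This is a convex nonincreasing function of $q(N)$, and Jensen's inequality gives the claim.

For the second part, fix $M'\in(M,\tau_{r-2})$. By Eq.~\eqref{eq:mono}, there are an admissible $\Lambda$ of degree at most $r-2$ and a number $s_1>0$ such that $\E_\mu\Lambda\ge s_1$ for all $\mu\le M'$. Take $Q_N=\Lambda(|X\cap N|)$ if $q(N)\le M'$, and $Q_N=0$ otherwise. For $i\le r-2$, the $i$-th factorial moment of $|X\cap N|$ is the sum of $q_{u_1}\cdots q_{u_i}$ over tuples of distinct nodes of $N$. It differs from the Poisson value $q(N)^i$ by at most $\binom i2b_0\,q(N)^{i-1}$. For small enough $b_0$, we thus have $\beta(N)\ge s_1/2$ whenever $q(N)\le M'$. Markov's inequality gives $\E[\beta(N)]\ge(1-M/M')s_1/2$.
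\end{proof}

Algorithm~\ref{alg:learn} fits the incoming probabilities of each node by convex minimization. Each partial derivative of its objective lies in $[-t,t]$. Projected gradient descent therefore finds the minimum over the box up to an additive $1$ in polynomial time, and rounding to the grid adds at most $1$.

\begin{algorithm}[tb]
\caption{Fit Incoming Probabilities}
\label{alg:learn}
\begin{algorithmic}[1]
\REQUIRE $t$ cascades with seed sets $X_i=S_{i,0}$.
\STATE Let $B=\lceil\ln t\rceil$, and let $\Gamma$ be the grid of spacing $1/(nt)$ in $[0,B]^V$.
\FOR{each $v\in V$}
\STATE Let $Y_i=\one[v\notin S_{i,1}]$ and $\mathcal L(\theta)=\sum_{i=1}^t\big(e^{-\langle\theta,X_i\rangle}+Y_i\langle\theta,X_i\rangle\big)$.
\STATE Find $\hat\theta\in\Gamma$ with $\mathcal L(\hat\theta)\le\min_{\theta\in[0,B]^V}\mathcal L(\theta)+2$.
\STATE Set $\hat p_{uv}=1-e^{-\hat\theta_u}$ for all $u\in V$.
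\ENDFOR
\STATE \textbf{return} $\hat p$.
\end{algorithmic}
\end{algorithm}

We measure the quality of a fit by $\Delta(p,p')=\E\big[(\sqrt{f_p(X)}-\sqrt{f_{p'}(X)})^2\big]$. The next lemma holds for any seed distribution. Its proof is the usual exponential moment argument for likelihood estimators \citep[see][]{Zhang06}.

\begin{lemma}
\label{lem:fit}
Let $t\ge n$. With probability at least $1-1/t$, every node $v$ satisfies $\Delta(\hat p,\bar p)=O(n\ln t/t)$, where $\hat p_u=\hat p_{uv}$ and $\bar p_u=\min\{p_{uv},1-e^{-B}\}$.
\end{lemma}

\begin{proof}
Fix $v$, and let $p=(p_{uv})_u$ and $f^*=f_p$. Define the loss $\ell(f)=f(X)-Y\ln f(X)$, with $0\ln0=0$. Let $\mathcal L^*$ be the total loss of $f^*$ on the samples. Note that $\mathcal L(\theta)$ is the total loss of $f=f_{p'}$, where $p'_u=1-e^{-\theta_u}$. Since $\Pr[Y=1\mid X]=f^*$,
\[
\E\big[e^{(\ell(f^*)-\ell(f))/2}\mid X\big]
=e^{(f^*-f)/2}\big(1-f^*+\sqrt{ff^*}\big)
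\le e^{-(\sqrt f-\sqrt{f^*})^2/2}
\le1-\tfrac13\big(\sqrt f-\sqrt{f^*}\big)^2 .
\]
Hence $\E[e^{(\mathcal L^*-\mathcal L(\theta))/2}]\le e^{-t\Delta(p',p)/3}$. By Markov's inequality and a union bound, with probability at least $1-1/t$, all nodes $v$ and all $\theta\in\Gamma$ satisfy
\[
t\Delta(p',p)/3\le(\mathcal L(\theta)-\mathcal L^*)/2+\ln(nt|\Gamma|).
\]
The last term is $O(n\ln t)$.

If $X$ contains no truncated coordinate, then $f_{\bar p}=f^*$. Otherwise $f^*\le f_{\bar p}\le e^{-B}\le1/t$. The total loss of $f_{\bar p}$ is therefore at most $\mathcal L^*+1$, and $\Delta(\bar p,p)\le1/t$. Thus $\mathcal L(\hat\theta)\le\mathcal L^*+3$, which gives $\Delta(\hat p,p)=O(n\ln t/t)$. The triangle inequality for $\sqrt\Delta$ completes the proof.
\end{proof}

\begin{lemma}
\label{lem:stable}
Let $\D$ be $(M,s)$-regular, and let $p,p'\in[0,1-e^{-B}]^V$ with $\mu(p)\le M$. For every $u\in V$,
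\[
(p'_u-p_u)_+^2\le\frac{2(2+nB)^2}{s\gamma}\,\Delta(p,p').
\]
\end{lemma}

\begin{proof}
Let $a_u=\ln\frac{1-p_u}{1-p'_u}\in[-B,B]$, so that $f_{p'}=f_p\,e^{-\langle a,X\rangle}$. For all real $z$, we have $|1-e^{-z/2}|\ge|z|/(2+|z|)$. Together with Eq.~\eqref{eq:regular} and $q_u(1-q_u)\ge\gamma/2$, this gives
\[
(2+nB)^2\Delta(p,p')\ge\E\big[f_p(X)\langle a,X\rangle^2\big]\ge\frac{s\gamma}{2}(1-p_u)a_u^2 .
\]
If $p'_u>p_u$, then $p'_u-p_u=(1-p_u)(1-e^{-a_u})\le\sqrt{1-p_u}\,a_u$, and the lemma follows.
\end{proof}

The estimate for a node is accurate if either its true load or its fitted load is small. The second case matters for IMS, because it tells the algorithm which estimates it can trust.

\begin{theorem}
\label{thm:infer}
There is an absolute constant $C_0$ such that the following holds. Let $\D$ be $(M,s)$-regular, let $\eta\in(0,1)$, and let $t\ge3$ satisfy $t/\ln^3t\ge C_0n^3/(s\gamma\eta^2)$. With probability at least $1-1/t$, every node $v$ with
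\[
\min\Big\{\mu_v,\ \sum_uq_u\hat p_{uv}\Big\}\le M-n\eta
\]
satisfies $|\hat p_{uv}-p_{uv}|\le2\eta$ for all $u\in V$.
\end{theorem}

\begin{proof}
Assume the event of Lemma~\ref{lem:fit}. For large $C_0$, the right-hand side in Lemma~\ref{lem:stable} is at most $\eta^2$ for the pair $\hat p,\bar p$. One of these vectors, say $p^1$, has $\mu(p^1)\le M-n\eta$. Call the other one $p^2$. Lemma~\ref{lem:stable} gives $p^2_u\le p^1_u+\eta$ for all $u$, and hence $\mu(p^2)\le M$. We may now apply the lemma with the roles exchanged, which gives $p^1_u\le p^2_u+\eta$. Finally, $|\bar p_u-p_{uv}|\le1/t\le\eta$.
\end{proof}

\paragraph{Discussion}
Let $r\ge3$ be odd. By Lemma~\ref{lem:regular} and Theorem~\ref{thm:infer}, all incoming probabilities of a node can be learned in polynomial time if its load is below $(r-1)/2$ by a constant. This threshold is sharp. Let the seeds among $z_1,\dots,z_{r-1},u,u'$ form a uniformly random subset of even size, which is $r$-wise independent. Seed a further node $v$ independently with probability $\eps/2$. Give $v$ an edge of probability $1$ from every $z_i$, and an edge of probability $\eps$ from exactly one of $u,u'$. Then $\mu_v=(r-1)/2+\eps$. Whenever no $z_i$ is a seed we have $X_u=X_{u'}$, so the two networks generate the same distribution of cascades.

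\subsection{Influence Maximization from Samples}
\label{sec:ims}

Algorithm~\ref{alg:ims} declares a node \emph{heavy} if its fitted load is close to $M$ or larger, and discards the estimates for its incoming edges. A scaled-down random seed set $T_1$ takes care of the heavy nodes. The remaining budget goes to a set $T_2$, chosen for the nodes that the heavy ones do not reach.

\begin{algorithm}[tb]
\caption{IMS under Limited Independence}
\label{alg:ims}
\begin{algorithmic}[1]
\REQUIRE $t$ cascades, budget $k$, parameters $c$, $M$ and $\eps$.
\STATE Let $\eta=\eps/n^3$, and let $x$ attain the maximum in Eq.~\eqref{eq:rho} for $\lambda=M/c$.
\STATE Compute $\hat p$ by Algorithm~\ref{alg:learn}, and compute the empirical marginals $\hat q_u$.
\STATE Let $\Vh=\{v:\sum_u\hat q_u\hat p_{uv}>M-2n\eta\}$.
\STATE Draw $t$ live-edge graphs from $\hat p$, omitting all edges into $\Vh$. Let $\hat g(T)$ be the average number of nodes reachable from $T$ but not from $\Vh$.
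\STATE Let $y_u=(x/c)(\hat q_u-\eta)_+$. If $\sum_uy_u>k$, \textbf{return} $\emptyset$.
\STATE Round $y$ to a set $T_1$ by Lemma~\ref{lem:round}.
\STATE Choose a set $T_2$ of $k-|T_1|$ nodes for the objective $\hat g$, by exhaustive search (version $\IT$) or greedily (version $\PT$).
\STATE \textbf{return} $T_1\cup T_2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:ims}
Let $\D$ be $(M,s)$-regular with $q(V)\le ck$ and $c\ge1$. Let $\eps\in(0,1)$, and let $t\ge3$ satisfy $t/\ln^3t\ge C_0n^9/(s\gamma\eps^2)$ for a large absolute constant $C_0$. On every IC network, Algorithm~\ref{alg:ims} returns a set $S$ of at most $k$ nodes with
\[
\E[\sigma(S)]\ge\big(\rho(M/c)-14\eps\big)\,\sigma(S^*).
\]
The greedy version runs in time polynomial in $n$ and $t$.
\end{theorem}

\begin{proof}
Assume the event of Theorem~\ref{thm:infer}, and assume that $|\hat q_u-q_u|\le\eta$ for all $u$. By Hoeffding's inequality, the latter fails with probability at most $1/t$.

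If $v\notin\Vh$, then $\sum_uq_u\hat p_{uv}\le M-n\eta$, so all estimates for $v$ are accurate to $2\eta$. If $v\in\Vh$, then $\mu_v>M-5n\eta$. Indeed, otherwise its estimates would be accurate, and we would have $\sum_u\hat q_u\hat p_{uv}\le\mu_v+3n\eta\le M-2n\eta$.

Let $G_0$ be the live-edge graph of the true network with all edges into $\Vh$ removed. Let $h$ be the expected number of nodes reachable from $\Vh$ in $G_0$. Let $g(T)$ be the expected number reachable in $G_0$ from $T$ but not from $\Vh$. Edges into seeds do not affect the spread, so
\begin{equation}
\label{eq:opt}
\sigma(S^*)\le\sigma(S^*\cup\Vh)=h+g(S^*).
\end{equation}
A graph drawn in line~4 can be coupled with $G_0$ so that they differ with probability at most $2n^2\eta$. This changes the mean of a count by at most $2\eps$. By Hoeffding's inequality and a union bound over the $2^n$ sets, we have $|\hat g(T)-g(T)|\le3\eps$ for all $T$, except with probability $1/t$. We assume this too, and bound the contributions of $T_1$ and $T_2$ separately.

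\emph{Nodes reachable from $\Vh$ in $G_0$.}
We have $(x/c)(q_u-2\eta)\le y_u\le xq_u/c\le1$. Hence $\sum_uy_u\le xk$, and every $v\in\Vh$ satisfies $\sum_uy_up_{uv}\ge\lambda x-7n\eta$. Apply Lemma~\ref{lem:round} to the random set $N$ consisting of $v$ and the tails of its live incoming edges. This gives
\[
\Pr[T_1\cap N\ne\emptyset]\ge1-\prod_u(1-y_up_{uv})\ge1-e^{-\lambda x}-7n\eta .
\]
On this event $v$ becomes active, and the event is independent of $G_0$. Given $G_0$, assign to each node reachable from $\Vh$ one heavy node that reaches it. The expected number of active nodes of this kind is then at least $(1-e^{-\lambda x})h-7\eps$.

\emph{The other nodes.}
The number $j=k-|T_1|$ takes at most two consecutive values, and its mean $\bar\jmath$ is at least $(1-x)k$. The function $\hat g$ is a coverage function. By submodularity, exhaustive search gives $\hat g(T_2)\ge(j/k)\hat g(S^*)$. For the greedy version, we use Lemma~\ref{lem:greedy} and
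\[
\E\big[(1-1/k)^j\big]=(1-1/k)^{\lfloor\bar\jmath\rfloor}\Big(1-\frac{\bar\jmath-\lfloor\bar\jmath\rfloor}{k}\Big)\le e^{-\bar\jmath/k}.
\]
In both versions $\E[\hat g(T_2)]\ge\psi(1-x)\hat g(S^*)$, and so $\E[g(T_2)]\ge\psi(1-x)g(S^*)-6\eps$.

The two bounds count disjoint sets of active nodes. By Eqs.~\eqref{eq:rho} and~\eqref{eq:opt}, their sum is at least $\rho(\lambda)\sigma(S^*)-13\eps$. The assumed events fail with total probability at most $3/t\le\eps$, and $\sigma(S^*)\ge1$. The theorem follows.
\end{proof}

\subsection{The Optimal Ratio}
\label{sec:optimal}

\begin{theorem}
\label{thm:main}
Let $c\ge1$ and $m=\lfloor(r-1)/2\rfloor$. The following statements hold for $(\kappa_{\IT},\rho_{\IT})$. If $\mathrm{NP}\ne\mathrm{RP}$, they also hold for $(\kappa_{\PT},\rho_{\PT})$.
\begin{enumerate}
\item $\kappa(2,c,b)=0$ for every $b\in(0,1]$.
\item For odd $r\ge3$, we have $\kappa(r,c,b)\le\rho(\tau_{r-2}/c)$ for every $b\in(0,1]$, and
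\[
\lim_{b\to0}\kappa(r,c,b)=\rho(\tau_{r-2}/c).
\]
\item For every $r\ge3$,
\[
\rho(m/c)\le\kappa(r,c,1)\le\frac{r+1}{2m}\,\rho(m/c).
\]
\item $\kappa(3,c,b)=\rho(1/c)$ and $\kappa(5,c,b)=\rho(2/c)$ for every $b\in(0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement follows from Theorem~\ref{thm:pairwise} with $k\to\infty$.

For the second, take a rational $\mu>\tau_{r-2}$. Lemma~\ref{lem:blocker}(2) gives $(r-1,d,\mu/d)$-blockers for all large $d$. Theorem~\ref{thm:lower} with $d\to\infty$ gives $\kappa(r,c,b)\le\rho(\mu/c)$, and we let $\mu$ decrease to $\tau_{r-2}$. Conversely, for any $M<\tau_{r-2}$, Lemma~\ref{lem:regular}(2) and Theorem~\ref{thm:ims} give $\kappa(r,c,b)\ge\rho(M/c)$ for all small $b$.

For the third, apply Lemma~\ref{lem:regular}(1) and Theorem~\ref{thm:ims} with $M=(1-\eps)m$. This uses $\tilde O(n^9\gamma^{-r}\eps^{-3})$ cascades and gives the left inequality as $\eps\to0$. For the right one, the $(r-1,r,1/2)$-blocker and Theorem~\ref{thm:lower} give
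\[
\kappa(r,c,1)\le\frac{r+1}{r}\,\rho\Big(\frac r{2c}\Big)\le\frac{r+1}{2m}\,\rho(m/c).
\]

Finally, for odd $r$ we have shown that $\rho(m/c)\le\kappa(r,c,1)\le\kappa(r,c,b)\le\rho(\tau_{r-2}/c)$. The two ends agree for $r\in\{3,5\}$ by Lemma~\ref{lem:blocker}(3).
\end{proof}

\section{Limited Independence under the LT Model}
\label{sec:lt}

Under the LT model, \citet{ZCSZ21} assume mutual independence and $\gamma\le q_u\le1-\gamma$, with no bound on $q(V)$. We observe that their estimator needs only three-wise independence, and we show that nothing useful survives with pairwise independence.

\begin{theorem}
\label{thm:lt}
Consider the LT model with $\gamma\le q_u\le1-\gamma$ for all $u$, and no bound on $q(V)$.
\begin{enumerate}
\item If $\D$ is three-wise independent, then $\mathrm{poly}(n,1/\gamma,1/\eps)$ cascades suffice for ratio $1-\eps$, and for ratio $1-1/e-\eps$ in polynomial time.
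\item For every even $n\ge4$, there are a pairwise independent $\D$ with $\gamma=4/n^2$ and a family of networks on which, for $k=1$, every algorithm has ratio at most $4/n$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\Pr[v\in S_1\mid X]=X_v+(1-X_v)\sum_{u\ne v}w_{uv}X_u$, which has degree two. Under three-wise independence, it follows that for $u\ne v$,
\[
\E\big[(X_u-q_u)\one[v\in S_1]\big]=q_u(1-q_u)(1-q_v)\,w_{uv}.
\]
This is a rearrangement of the identity of \citet{ZCSZ21}. With high probability, empirical averages therefore give every weight to accuracy $\eta$ from $\mathrm{poly}(n,1/\gamma,1/\eta)$ cascades. Replace negative estimates by zero, and normalize the incoming weights of any node whose total exceeds one. The resulting vector $w'$ satisfies $\|w-w'\|_1=O(n^2\eta)$. \citet{ZCSZ21} prove that the spreads of any set under two valid LT weight vectors differ by at most $n\|w-w'\|_1$. Taking $\eta$ to be a small multiple of $\eps/n^3$ and optimizing on $w'$ proves the first part.

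For the second part, take one block of size $B=n/2$ and $B$ targets. Each target fails to be a seed independently with probability $1/B^2$. The event that some target is not a seed has probability at most $1/B$. Using an extra coin, enlarge it to an event $\ev$ of probability exactly $1/B$, and seed the block according to $\ev$. By Lemma~\ref{lem:block}, the seeds are pairwise independent.

The secret is one node of the block, which has an edge of weight $1$ to every target. Outside $\ev$, all targets are seeds. On $\ev$, the block is either full or empty. Hence the cascades do not depend on the secret. The optimum is $B+1$, whereas a node chosen independently of the secret has expected spread at most $2$.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

Constant approximations for IMS survive when mutual independence of the seeds is weakened to three-wise independence, but not when it is weakened to pairwise independence. Under the IC model, with odd $r$ and small seeding probabilities, the best ratio is governed by Selberg's sifting limit.

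Several cases remain open. We have not found the exact ratio for even $r\ge4$, or for odd $r\ge7$ without a cap on the seeding probabilities. Theorem~\ref{thm:main} also leaves out $c<1$. Our LT lower bound uses large seed sets, and we do not know what pairwise independence allows in that model when $q(V)=O(k)$. Finally, we made no attempt to optimize the number of samples.

\appendix
\section{Proofs of the Sieve Lemmas}

\begin{proof}[of Lemma~\ref{lem:sieve}]
Let $\mu=q(N)$. If $\mu\ge m$, take $Q=0$. Otherwise, let $Z=\prod_{u\in N}(1-q_u)$, and for $I\subseteq N$ define
\[
\chi_I(X)=\prod_{u\in I}\frac{q_u-X_u}{1-q_u},\qquad \phi(I)=(m-|I|)_+ .
\]
The functions $\chi_I$ are orthogonal, and $\E[\chi_I^2]=\chi_I(0)=\Pr[X=I]/Z$. The polynomial $K=\sum_I\phi(I)\chi_I$ has degree at most $m-1$ and satisfies
\[
K(0)=\E[\phi(X)]/Z>0,\qquad \E[K^2]=\E[\phi(X)^2]/Z .
\]
Setting $X_u=1$ turns $K$ into $\sum_{I\not\ni u}\delta_u(I)\chi_I$, where $\delta_u(I)=\phi(I)-\phi(I\cup\{u\})\in\{0,1\}$. Since $\delta_u^2=\delta_u$,
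\[
Z\,\E[X_uK^2]=q_u\sum_{I\not\ni u}\delta_u(I)\Pr[X=I]=q_u(1-q_u)\,\E[\delta_u(X\setminus\{u\})]=\E[(q_u-X_u)\phi(X)].
\]
Sum this over $u$, and use that $\phi(X)+|X|=m$ whenever $\phi(X)\ne0$. We obtain
\[
Z\,\E\big[(1-|X|)K^2\big]=\E\big[\phi(X)\big(\phi(X)+|X|-\mu\big)\big]=(m-\mu)\,\E[\phi(X)].
\]
The polynomial $Q=(1-|X|)K^2/K(0)^2$ has degree at most $2m-1$. It equals $1$ at $X=0$ and is nonpositive elsewhere on $\{0,1\}^N$. Its mean is $Z(m-\mu)/\E[\phi(X)]\ge Z(1-\mu/m)$.
\end{proof}

\begin{proof}[of Lemma~\ref{lem:blocker}]
For the first part, take a uniformly random subset of odd size.

For the second, it suffices to find a distribution on $\{1,\dots,d\}$ with the same first $R+1$ moments as $\mathrm{Bin}(d,\mu/d)$. A uniform subset whose size follows this distribution is then a blocker. Suppose that no such distribution exists for infinitely many $d$. For each of these, Farkas' lemma gives a polynomial of degree at most $R+1$ that is nonpositive on $\{1,\dots,d\}$ and has positive binomial mean. Normalize the coefficient vectors to unit length and pass to a convergent subsequence. The binomial moments converge to the Poisson moments. The limit is therefore a nonzero polynomial $\Lambda$ that is nonpositive on the positive integers and has $\E_\mu\Lambda\ge0$. This forces $\Lambda(0)>0$, so after rescaling $\Lambda$ is admissible.

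Suppose that $\Lambda$ has degree $R+1$. This degree is even and the leading coefficient is negative, so $\Lambda$ has a root $-a<0$. Then $\Lambda(z)/(1+z/a)$ is admissible, has degree $R$, and is at least $\Lambda$ on the nonnegative integers. We may thus assume that $\Lambda$ has degree at most $R$. Eq.~\eqref{eq:mono} now gives $\tau_R\ge\mu$, a contradiction.

For the third part, suppose that $\tau_{2m-1}<\mu<m$. The second part gives a $(2m,d,\mu/d)$-blocker. Under it, the polynomial of Lemma~\ref{lem:sieve} would be nonpositive and yet have positive mean. Hence $\tau_{2m-1}\ge m$.

If some positive integer random variable has the first $R$ moments of a Poisson variable with mean $\mu$, then $\E_\mu\Lambda\le0$ for all admissible $\Lambda$ of degree at most $R$. By Eq.~\eqref{eq:mono}, this implies $\tau_R\le\mu$. The constant $1$ gives $\tau_1\le1$. The variable that equals $1$ with probability $2/3$ and $4$ with probability $1/3$ has factorial moments $2,4,8$, which gives $\tau_3\le2$. Finally, take $R+1$ Poisson variables of mean $\ln2$, each of which is nonzero with probability $1/2$. Couple them so that the nonzero ones form a uniform subset of odd size, with independent values given this subset. Any $R$ of them are independent and their sum is positive, so $\tau_R\le(R+1)\ln2$.
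\end{proof}

\end{document}
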